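# A Sharp Threshold for Tempered Overfitting in Minimum Description Length Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Manoj and Srebro bounded the error of the shortest program interpolating $m$ noisy examples, with a penalty of order $(\log b)/m$, where $b$ is the number of input bits needed to tell the examples apart. We show that, for sources without many heavy atoms, this penalty disappears until $\log b$ reaches the entropy of the noise in the sample. Beyond that threshold we determine the worst-case limiting error, which is the same in every universal language and can be catastrophic. This answers their question of whether the dependence on $b$ is necessary.

## 1 Introduction

Given a training set $S$ of $m$ labeled examples, the rule $\mathsf{MDL}(S)$ outputs the shortest program that reproduces every label, noisy or not. Manoj and Srebro [MS23] proved that the resulting overfitting is tempered, in the sense of [MSA+22]. For every program $h$ with population error $\alpha$,

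$$
\mathbb E\,L(\mathsf{MDL}(S))\le 1-2^{-H(\alpha)}+O\!\left(\frac{|h|+\log m+\log \bar b(m)}{m}\right). \tag{1.1}
$$

Under random label noise, they showed that the error tends to $2\alpha(1-\alpha)$ when the same remainder vanishes. Here $\bar b(m)$ is the geometric mean of the number $b$ of leading input bits needed to tell the training instances apart. They showed that $\log b$ cannot be dropped from their bound on program length, and asked whether it can be dropped from the bounds on error. *Is MDL tempered on every distribution?* If not, how large can $b$ be before the error suffers, and how quickly does the error then grow?

Write $\log b=\beta m$. The proof of (1.1) pays once for the noise and once more for telling the instances apart, so at best it gives the limit $1-2^{-(H(\alpha)+\beta)}$. We prove that the sum can be replaced by a maximum:

$$
\mathbb E\,L(\mathsf{MDL}(S))\le 1-2^{-\max\{H(\alpha),\,\beta\}}+o(1). \tag{1.2}
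$$

This holds for non-atomic sources, and more generally for sources without many heavy atoms. Our finite-sample guarantee holds for all sources and implies (1.1).

We also prove that (1.2) is tight for every $\beta\ge H(\alpha)$, in every universal language. Under random label noise, the limiting error stays exactly $2\alpha(1-\alpha)$ up to $\beta=H(\alpha)$. Its worst case then rises along an explicit curve and reaches $1/2$ at $\beta=1$. Finally, we exhibit a single distribution, with a computable Bayes predictor and arbitrarily small random label noise, on which the error of MDL is close to chance at infinitely many sample sizes.

As an example, take $\alpha=0.12$ and $b=2^{m/2}$. The additive bound is about $0.51$, which is worse than guessing. Bound (1.2) is about $0.31$, and under random label noise the error converges to $0.2112$.

Our upper bounds follow the plan of [MS23]: construct a short interpolator (Section 3), then use a guarantee that holds for all short interpolators (Section 4). The new step is the construction. Harel et al. [HHV+24] carried out the same plan for threshold networks, with input dimension below roughly $\sqrt m$. Epstein [Eps22] bounded the length of the shortest interpolator without reference to $b$, but in terms of the complexity of a computable source.

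Our lower bounds (Section 5) use many independent, mediocre input coordinates, one of which fits the sample by luck. This idea is due to Grünwald and Langford [GL07], and was developed for two-part codes and Bayesian prediction in [ZS25, ZOS26]. Those works are free to choose the prior. In our setting the language is given, so we must also disable every accurate program that could compete with the lucky coordinate.

**Notation.** Logarithms and divergences are in base 2, and $t_+=\max\{t,0\}$. We write $H(\alpha,q)=\alpha\log\frac1q+(1-\alpha)\log\frac1{1-q}$, $H(\alpha)=H(\alpha,\alpha)$, and $\mathrm{KL}(\alpha\|q)=H(\alpha,q)-H(\alpha)$. The $i$th bit of $x$ is $x[i]$, its first $b$ bits are $x[:b]$, and $\oplus$ is XOR. The uniform measure on $\{0,1\}^{\mathbb N}$ is $\mu$.

## 2 Formal Setup and Main Results

We use the learning model of [MS23]. The source $\mathcal D$ is a distribution on $\{0,1\}^{\mathbb N}\times\{0,1\}$, and $S\sim\mathcal D^m$ with $m\ge2$. So that interpolation is possible, we assume that two independent examples almost surely do not have the same instance and different labels.

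A *language* is a nonempty prefix-free set of binary strings, called programs, together with an interpreter. Given a program $p$ and oracle access to $x$, the interpreter outputs a bit $p(x)$ or fails to halt. In the latter case we write $p(x)=\bot$ and count a mistake. We call the language *universal* if it has the following property.

> **(U)** For every oracle machine $\mathsf T$ there is a constant $c_{\mathsf T}$ such that, for every program $p$ and string $s$, the map $x\mapsto \mathsf T(p,s,x)$, if total, is computed by a program of length at most $|p|+|s|+c_{\mathsf T}\log(|s|+2)$.

The optimal prefix languages of Kolmogorov complexity satisfy (U). We fix an arbitrary universal language. In our upper bounds, the constants in $O(\cdot)$ depend only on this language.

The population and training errors of $p$ are $L(p)$ and $L_S(p)$. The program $\mathsf{MDL}(S)$ is a shortest one with $L_S(p)=0$, with ties broken by any measurable rule. Reference programs $h$ are assumed to halt on all inputs.

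**Definition.** The *disambiguation prefix length* $b(S)$ is the least $b\ge1$ such that any two examples of $S$ whose instances share their first $b$ bits are identical. Its quenched value is given by $\log\bar b(m)=\mathbb E\log b(S)$ [MS23]. We call $\beta(S)=\frac1m\log b(S)$ the *prefix rate*.

The threshold below has a small slack $\Delta_m$, which depends on the atoms of the source:

$$
\kappa_m=\sum_x\min\{1,\,m\Pr[X=x]\}^2,\qquad
\zeta_m=\min\Big\{\frac12,\sqrt{\frac{\kappa_m+\log m}{m}}\Big\},\qquad
\Delta_m=30H(\zeta_m).
$$

For a non-atomic source, $\kappa_m=0$ and $\Delta_m=O(\log^{3/2}m/\sqrt m)$. For any fixed source, $\kappa_m/m\le\sum_x\min\{1/m,\Pr[X=x]\}\to0$, so $\Delta_m\to0$. The *excess prefix rate* at noise level $\alpha$ is

$$
\xi_\alpha(S)=\min\Big\{1,\ \big(\beta(S)-(H(\alpha)-\Delta_m)_+\big)_+\Big\}.
$$

**Theorem 2.1 (Agnostic).** *For any source, any $m\ge2$, and any reference program $h$ with $L(h)=\alpha$,*

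$$
\mathbb E\,L(\mathsf{MDL}(S))\le 1-2^{-H(\alpha)}+\mathbb E\,\xi_\alpha(S)+O\Big(\frac{|h|+\log m}{m}\Big). \tag{2.1}
$$

*Moreover, with probability $1-O(1/m)$,*

$$
L(\mathsf{MDL}(S))\le 1-2^{-\max\{H(\alpha),\,\beta(S)\}}+\Delta_m+O\Big(\frac{|h|+\log m}{m}\Big). \tag{2.2}
$$

We say that $\mathcal D$ has *random label noise $\alpha$ around $h$* if $Y\oplus h(X)\sim\mathrm{Ber}(\alpha)$ independently of $X$, with $0<\alpha<1/2$. Our standing assumption forces such a source to be non-atomic.

**Theorem 2.2 (Random Label Noise).** *If $\mathcal D$ has random label noise $\alpha$ around $h$, then*

$$
\mathbb E\,\big|L(\mathsf{MDL}(S))-2\alpha(1-\alpha)\big|=O\big(R+\sqrt{\alpha R}\big),\qquad R=\mathbb E\,\xi_\alpha(S)+\frac{|h|+\log m}{m}.
$$

Since $\mathbb E\,\xi_\alpha(S)\le\mathbb E\,\beta(S)=(\log\bar b(m))/m$, these results imply the two main theorems of [MS23]. The gain is that $\xi_\alpha(S)=0$ whenever $b(S)\le2^{m(H(\alpha)-\Delta_m)}$.

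To describe the limiting curves, we let the source vary with $m$. A sequence $(\mathcal D_m,h_m)$ has *rate at most $\beta$* if $|h_m|=o(m)$, $\kappa_m(\mathcal D_m)=o(m)$, and $\Pr_{S\sim\mathcal D_m^m}[\beta(S)>\beta+\eta]\to0$ for every $\eta>0$. For $0<\alpha<1/2$, put

$$
\ell_{\mathsf{ag}}(\alpha,\beta)=1-2^{-\max\{H(\alpha),\beta\}},\qquad
\ell_{\mathsf{samp}}(\alpha,\beta)=\alpha+(1-2\alpha)\,q(\alpha,\beta).
$$

In the second definition $\beta\le1$, and $q(\alpha,\beta)$ is the unique $q\in[\alpha,1/2]$ with $H(\alpha,q)=\max\{H(\alpha),\beta\}$.

**Corollary 2.3.** *Let $(\mathcal D_m,h_m)$ have rate at most $\beta$, and let $0<\alpha<1/2$.*

*(a) If $L(h_m)\le\alpha$, then $\limsup_m\mathbb E\,L(\mathsf{MDL}(S))\le\ell_{\mathsf{ag}}(\alpha,\beta)$.*

*(b) If $\mathcal D_m$ has random label noise $\alpha$ around $h_m$ and $\beta\le1$, then $\limsup_m\mathbb E\,L(\mathsf{MDL}(S))\le\ell_{\mathsf{samp}}(\alpha,\beta)$. If $\beta\le H(\alpha)$, the limit exists and equals $2\alpha(1-\alpha)$.*

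Both curves are attained beyond the threshold.

**Theorem 2.4 (Matching Lower Bounds).** *Fix any universal language and any $\varepsilon>0$.*

*(a) Let $\beta>0$. For all large $m$ there is a source with $\mathbb E\,b(S)\le2^{\beta m}$ and $\kappa_m=O(\log m)$, on which the constant predictor $0$ has error $O(\log^2m/m)$, and yet with probability $1-o(1)$,*

$$L(\mathsf{MDL}(S))\ge1-2^{-\beta}-\varepsilon.$$

*(b) Let $0<\alpha<1/2$ and $H(\alpha)<\beta\le1$. For all large $m$ there is a source with $\mathbb E\,b(S)\le2^{\beta m}$ and with random label noise $\alpha$ around a program of length $O(\log m)$, such that with probability $1-o(1)$,*

$$L(\mathsf{MDL}(S))\ge\ell_{\mathsf{samp}}(\alpha,\beta)-\varepsilon.$$

In the lower bounds, constants may also depend on $\alpha$, $\beta$ and $\varepsilon$. By Markov's inequality, these sequences have rate at most $\beta$. So the worst-case limiting error is exactly $\ell_{\mathsf{ag}}(\alpha,\beta)$ in the agnostic case for all $\beta\ge H(\alpha)$, and exactly $\ell_{\mathsf{samp}}(\alpha,\beta)$ under random label noise for all $\beta\le1$.

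Failure does not require the source to change with $m$.

**Theorem 2.5 (A Single Catastrophic Source).** *In every universal language, for all $0<\alpha<1/2$ and $\varepsilon>0$, there is a source with random label noise $\alpha$ around a program $h(x)=x[j]$ such that $\bar b(m)\le2^{O(m)}$ and*

$$\limsup_{m\to\infty}\mathbb E\,L(\mathsf{MDL}(S))\ge\tfrac12-\varepsilon.$$

In particular, the hypothesis $\bar b(m)\le2^{o(m)}$ in the fixed-source limits of [MS23, Corollary 2.3] cannot be relaxed to $\bar b(m)\le2^{O(m)}$.

## 3 Constructing a Shorter Interpolating Predictor

**Overview and Intuition: Why do the two costs not add?**

The interpolator of [MS23] is the XOR of $h$ with one member of a fixed list of biased random functions. The list is described as the first one with a checkable property, so essentially only the index into it costs bits. We keep these ideas and change the property.

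Their list must fit every sample. A list of $N$ functions misses a given sample with probability about $\exp(-N2^{-mH(\alpha)})$, and there are about $2^{bm}$ samples. This leads to $N\approx b\,2^{mH(\alpha)}$, up to factors polynomial in $m$.

We ask only that the list fit most samples from every diffuse distribution. After discretization there are $2^{b\,\mathrm{poly}(m)}$ distributions, so the union bound is comparable. But each new random function now covers a fairly predictable fraction of the samples that remain. Once $N$ is somewhat larger than $2^{mH(\alpha)}$, the failure probability is $\exp(-N2^{-o(m)})$. Thus $N$ needs to exceed $b$ and $2^{mH(\alpha)}$ separately, and need not exceed their product.

**Formal Results.** Fix a reference program $h$, and write $\alpha=L(h)$ and $\widehat H=H(L_S(h))$.

**Theorem 3.1.** *With probability $1-O(1/m)$, either $\beta(S)>m$ or*

$$
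|\mathsf{MDL}(S)|\le|h|+m\max\Big\{\widehat H,\ \beta(S)+\min\{\widehat H,\,28H(\zeta_m)\}\Big\}+O(\log m).
$$

**Corollary 3.2.** *With probability $1-O(1/m)$, both of the following hold.*

*(i) If $\xi_\alpha(S)<1$, then $|\mathsf{MDL}(S)|\le|h|+m(\widehat H+\xi_\alpha(S))+O(\log m)$.*

*(ii) If $\beta(S)\le m$, then $|\mathsf{MDL}(S)|\le|h|+m(\max\{H(\alpha),\beta(S)\}+\Delta_m)+O(\log m)$.*

*Proof.* With probability at least $1-1/m$ we have $|\widehat H-H(\alpha)|\le H(\zeta_m)$. This is trivial if $\zeta_m=1/2$. Otherwise it follows from Hoeffding's inequality and $|H(a)-H(a')|\le H(|a-a'|)$. Part (ii) is now immediate from Theorem 3.1.

For (i), $\xi_\alpha(S)<1$ implies $\beta(S)<2\le m$. The maximum in Theorem 3.1 equals

$$\widehat H+\big(\beta(S)-(\widehat H-28H(\zeta_m))_+\big)_+,$$

and $\widehat H-28H(\zeta_m)\ge H(\alpha)-\Delta_m$. ∎

We now construct the list. Put $\delta=m^{-4}$ and $M=m^6$. For a distribution $P$ on $\{0,1\}^b\times\{0,1\}$, let $P_u$ be the marginal probability of the string $u$, and let

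$$\kappa(P)=\sum_u\min\{1,mP_u\}^2.$$

Call $P$ a *grid distribution* if all its probabilities are multiples of $1/M$.

Fix an integer $0<k<m$. A sequence of $m$ labeled $b$-bit strings is *admissible* if exactly $k$ of its labels are $1$ and no string occurs with both labels. For a list $F$ of functions $\{0,1\}^b\to\{0,1\}$, let $\mathrm{miss}(F)$ be the set of admissible sequences that no member of $F$ fits.

**Lemma 3.3.** *Let $K\ge0$ be an integer, and put*

$$
\lambda=\frac{m}{\min\{k,m-k\}},\quad \Gamma=2^{mH(k/m)},\quad V=\min\{\Gamma,e^{\lambda(2K+2)}\},\quad
N=\Big\lceil\max\Big\{\frac{4\Gamma}{\delta},\frac{4V(b+1)M}{\delta^2}\Big\}\Big\rceil .
$$

*There is a list $F$ of $N$ functions such that*

$$
Q^m(\mathrm{miss}(F))<\delta\quad\text{for every grid distribution $Q$ with }\kappa(Q)\le2K+2. \tag{3.1}
$$

*Any list satisfying (3.1) has $P^m(\mathrm{miss}(F))\le3\delta$ for every distribution $P$ with $\kappa(P)\le K$.*

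*Proof.* Fix a grid distribution $Q$ with $\kappa(Q)\le2K+2$.

*Step 1: the progress made by one function.* Let $f$ have independent $\mathrm{Ber}(k/m)$ values. For an admissible $T$, put $w(T)=\Pr_f[f\text{ fits }T]$. Then $w(T)\ge1/\Gamma$, with equality when the strings of $T$ are distinct. For a set $\mathcal B$ of admissible sequences, define

$$
W_{\mathcal B}(f)=\mathbb E_{T\sim Q^m}\Big[\frac{\mathbf 1\{T\in\mathcal B,\ f\text{ fits }T\}}{w(T)}\Big].
$$

We have $\mathbb E_fW_{\mathcal B}=Q^m(\mathcal B)\le1$ and $0\le W_{\mathcal B}\le\Gamma$. Hence $\mathbb E_fW_{\mathcal B}^2\le\Gamma$.

For a second bound, let $U(T)$ be the set of strings occurring in $T$. For admissible $T$ and $T'$,

$$\Pr_f[f\text{ fits both}]\le w(T)\,w(T')\,\lambda^{|U(T)\cap U(T')|}.$$

Also, every set $A$ of strings satisfies $\Pr_{T\sim Q^m}[A\subseteq U(T)]\le\prod_{u\in A}\min\{1,mQ_u\}$. To see this, discard the strings with $mQ_u\ge1$, and take a union bound over assignments of distinct positions to the others. Therefore, for independent $T,T'\sim Q^m$,

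$$
\begin{aligned}
\mathbb E_fW_{\mathcal B}^2\le\mathbb E\,\lambda^{|U(T)\cap U(T')|}
&=\sum_A(\lambda-1)^{|A|}\Pr[A\subseteq U(T)]^2\\
&\le\prod_u\big(1+\lambda\min\{1,mQ_u\}^2\big)\le e^{\lambda\kappa(Q)}.
\end{aligned}
$$

Thus $\mathbb E_fW_{\mathcal B}^2\le V$. Put $t=\delta/V$. Since $e^{-y}\le1-y+y^2/2$ for $y\ge0$,

$$
Q^m(\mathcal B)\ge\delta\quad\Longrightarrow\quad\mathbb E_f\,e^{-tW_{\mathcal B}}\le1-t\delta+t^2V/2\le e^{-\delta^2/(2V)}. \tag{3.2}
$$

*Step 2: many functions.* Draw independent copies $f_1,\dots,f_N$ of $f$. Define

$$\mathcal B_i=\mathrm{miss}(f_1,\dots,f_i),\qquad W_i=W_{\mathcal B_{i-1}}(f_i),\qquad Z_i=\mathbf 1\{Q^m(\mathcal B_i)\ge\delta\}\,e^{-t(W_1+\dots+W_i)}.$$

The sets $\mathcal B_i$ decrease, so $Z_i\le Z_{i-1}e^{-tW_i}$. Conditioning on $f_1,\dots,f_{i-1}$ and applying (3.2) at each step gives $\mathbb EZ_N\le e^{-N\delta^2/(2V)}$.

On the other hand, $W_i\le\Gamma\,Q^m(\mathcal B_{i-1}\setminus\mathcal B_i)$, so $\sum_iW_i\le\Gamma$ always. By the choice of $N$,

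$$
\Pr[Q^m(\mathcal B_N)\ge\delta]\le\exp\Big(\frac{\delta\Gamma}{V}-\frac{N\delta^2}{2V}\Big)\le\exp\Big(-\frac{N\delta^2}{4V}\Big)\le e^{-(b+1)M}.
$$

There are at most $2^{(b+1)M}$ grid distributions. By a union bound, some list satisfies (3.1).

*Step 3: arbitrary distributions.* Let $F$ satisfy (3.1), let $\kappa(P)\le K$, and let $Q$ be the empirical distribution of $M$ independent draws from $P$. Then

$$\kappa(Q)\le2\kappa(P)+2m^2\sum_u(Q_u-P_u)^2,\qquad\mathbb E\sum_u(Q_u-P_u)^2\le1/M.$$

By Markov's inequality, $\kappa(Q)\le2K+2$ except with probability $m^2/M=\delta$. Hence $\mathbb E\,Q^m(\mathrm{miss}(F))\le2\delta$.

A sample from $Q^m$ is obtained by choosing $m$ of the $M$ draws with replacement. The chosen indices are distinct except with probability at most $\delta$, and given that they are distinct, the sample has law $P^m$. So $P^m(\mathrm{miss}(F))\le3\delta$. ∎

Lemma 3.3 is useful when $\kappa(P)$ is small. The next lemma provides this for any prefix length that has a non-negligible chance of disambiguating the sample.

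**Lemma 3.4.** *Suppose $\Pr[b(S)\le b]\ge\delta$, and let $P$ be the law of $(X[:b],\,Y\oplus h(X))$. Then $\kappa(P)\le4\kappa_m+17\log m$.*

*Proof.* Let $\psi(t)=\Pr[\mathrm{Poisson}(t)\ge2]=t^2\int_0^1se^{-ts}\,ds$. Since $\psi(1)>1/4$, we have

$$\tfrac14\min\{1,t\}^2\le\psi(t)\le\min\{1,t\}^2.$$

Draw $n\sim\mathrm{Poisson}(m)$ examples from $\mathcal D$. Let $C_u$ be the event that two different instances with prefix $u$ are drawn. These events are independent across $u\in\{0,1\}^b$.

Markov's inequality gives $\Pr[n\le m]\ge1/(m+1)$. Given $n\le m$, the drawn examples can be viewed as a subsample of $S$. So with probability at least $\delta/(m+1)\ge m^{-6}$, no $C_u$ occurs. By independence, $\sum_u\Pr[C_u]\le6\ln m$.

If the prefix $u$ is drawn twice, then almost surely either $C_u$ occurs or some atom with prefix $u$ is drawn twice. Consequently,

$$
\tfrac14\kappa(P)\le\sum_u\psi(mP_u)\le6\ln m+\sum_x\psi(m\Pr[X=x])\le6\ln m+\kappa_m .
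$$

Finally, $24\ln m\le17\log m$. ∎

*Proof of Theorem 3.1.* Let $K=\lceil4\kappa_m+17\log m\rceil$. Since $\kappa_m\le m$, we have $K=O(m)$. For integers $0\le a\le m^2$ and $0<k<m$, let $F_{a,k}$ be the first list satisfying (3.1) with $b=2^a$, where lists are ordered by length and then lexicographically. Condition (3.1) is a finite set of rational inequalities, so $F_{a,k}$ is computable from $(m,a,k,K)$.

Let $S_a$ be obtained from $S$ by replacing each $(x,y)$ with $(x[:2^a],\,y\oplus h(x))$. For each $a$ we exclude the following events.

- If $\Pr[b(S)\le2^a]<\delta$, we exclude the event $b(S)\le2^a$.
- Otherwise, for each $k$, we exclude the event $S_a\in\mathrm{miss}(F_{a,k})$. By Lemmas 3.3 and 3.4, it has probability at most $3\delta$.

The total excluded probability is at most $3m(m^2+1)\delta=O(1/m)$.

Suppose that no excluded event occurs and that $\beta(S)\le m$. Take $a=\lceil\log b(S)\rceil$ and $k=mL_S(h)$. If $k\in\{0,m\}$, then $h$ or its negation interpolates, and we are done. Otherwise $S_a$ is admissible, so some member $f$ of $F_{a,k}$ fits it. The map $x\mapsto h(x)\oplus f(x[:2^a])$ then interpolates $S$. It is specified by $h$, the integers $(m,a,k,K)$, and the index of $f$. By (U), and because $\log N=O(m^2)$, it has a program of length at most

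$$
|h|+\log N+O(\log m)\le|h|+\max\{m\widehat H,\ \log b(S)+\log V\}+O(\log m).
$$

It remains to bound $\log V$. We always have $\log V\le\log\Gamma=m\widehat H$. If $\min\{k,m-k\}\le m\zeta_m$, this is at most $mH(\zeta_m)$. Otherwise $\zeta_m<1/2$ and $\lambda<1/\zeta_m$. In that case $2K+2\le38(\kappa_m+\log m)=38m\zeta_m^2$, and $H(\zeta_m)\ge2\zeta_m$ gives

$$\log V\le38(\log e)\,m\zeta_m\le28\,mH(\zeta_m).\qquad∎$$

**Randomness of the Sample Is Essential.** For worst-case samples the two costs do add, by an argument of Kleitman and Spencer [KS73]. Suppose $2^b\ge2m$ and a family $F$ fits every labeling of every $m$ distinct strings. Fix $m-2$ strings, and take the labeling of them realized by the fewest members of $F$. Those members number at most $2^{2-m}|F|$, and they must separate every pair of the remaining strings. Hence $|F|\ge2^{m-2}(b-1)$. So no bound valid for all samples can replace the sum by a maximum.

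## 4 Generalization

We convert length into error by the Occam argument of [BEHW87]. We use high-probability versions of the two generalization lemmas of [MS23], because our length bound depends on the realized value of $\beta(S)$.

**Agnostic Guarantees and Proof of Theorem 2.1.**

**Lemma 4.1.** *With probability at least $1-1/m$, every interpolating program $p$ satisfies $L(p)\le1-2^{-(|p|+\log m)/m}$.*

*Proof.* A program violating the inequality interpolates with probability $(1-L(p))^m<2^{-|p|}/m$. Sum over $p$ using Kraft's inequality. ∎

The function $\phi(t)=1-2^{-t}$ is increasing, concave and 1-Lipschitz on $[0,\infty)$. When $\beta(S)\le m$, Lemma 4.1 and Corollary 3.2(ii) give (2.2). When $\beta(S)>m$, (2.2) holds trivially, since $\phi(\beta(S))\ge1-2^{-m}$.

Similarly, Corollary 3.2(i) shows that with probability $1-O(1/m)$,

$$L(\mathsf{MDL}(S))\le\phi(\widehat H)+\xi_\alpha(S)+O\big((|h|+\log m)/m\big),$$

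the case $\xi_\alpha(S)=1$ being trivial. Since $\phi\circ H$ is concave, $\mathbb E\,\phi(\widehat H)\le\phi(H(\alpha))$. Taking expectations proves (2.1). ∎

**Random Label Noise and Proof of Theorem 2.2.** Let $\hat\alpha=L_S(h)$. For a program $p$, put

$$q_0=\Pr[p(X)=h(X)],\qquad q_1=\Pr[p(X)=1-h(X)].$$

Then $q_0+q_1\le1$ and $L(p)=1-\alpha q_1-(1-\alpha)q_0$.

**Lemma 4.2.** *Under random label noise, with probability at least $1-1/m$, every interpolating program $p$ satisfies $q_1^{\hat\alpha}q_0^{1-\hat\alpha}\ge2^{-(|p|+\log m)/m}$.*

*Proof.* Condition on the noise bits, which are independent of the instances. Then $p$ interpolates with probability $(q_1^{\hat\alpha}q_0^{1-\hat\alpha})^m$, where $0^0=1$. Conclude as in Lemma 4.1. ∎

Take $p=\mathsf{MDL}(S)$, and suppose that the events of Lemma 4.2 and Corollary 3.2 hold. If $\xi_\alpha(S)<1$, then

$$q_1^{\hat\alpha}q_0^{1-\hat\alpha}\ge2^{-H(\hat\alpha)-r},\qquad r=\xi_\alpha(S)+C\,\frac{|h|+\log m}{m},$$

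for a constant $C$. Since $q_0+q_1\le1$, both $\mathrm{KL}(\hat\alpha\|q_1)$ and $\mathrm{KL}(\hat\alpha\|1-q_0)$ are at most $r$. By Lemma A.1, both $q_1$ and $1-q_0$ lie within $2r+\sqrt{2\hat\alpha r}$ of $\hat\alpha$. Therefore

$$
|L(p)-2\alpha(1-\alpha)|=\big|\alpha(\alpha-q_1)+(1-\alpha)(1-q_0-\alpha)\big|\le|\hat\alpha-\alpha|+2r+\sqrt{2\hat\alpha r}.
$$

The same bound is trivial when $\xi_\alpha(S)=1$. Now take expectations, using $\mathbb E|\hat\alpha-\alpha|\le\sqrt{\alpha/m}$ and $\mathbb E\sqrt{\hat\alpha r}\le\sqrt{\alpha\,\mathbb Er}$. The failure events contribute $O(1/m)=O(R)$. ∎

**Limiting Curves and Proof of Corollary 2.3.** Part (a) follows from (2.2), since $\Delta_m\to0$.

For (b), let $q=q(\alpha,\beta)$. By Lemma 4.2 and Corollary 3.2(ii), for each $\eta>0$, with probability tending to one,

$$|\hat\alpha-\alpha|\le\eta,\qquad q_0+q_1\le1,\qquad q_1^{\hat\alpha}q_0^{1-\hat\alpha}\ge2^{-H(\alpha,q)-\eta}.$$

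For small $\eta$, these constraints define compact sets of triples $(\hat\alpha,q_0,q_1)\in[0,1]^3$, which decrease as $\eta\downarrow0$. So the maximum of $1-\alpha q_1-(1-\alpha)q_0$ over them converges to its maximum at $\eta=0$. By Lemma A.2, that maximum is at most $\alpha+(1-2\alpha)q$.

If $\beta\le H(\alpha)$, then $\xi_\alpha(S)\to0$ in probability. Since $\xi_\alpha\le1$, we get $R\to0$, and Theorem 2.2 gives the limit. ∎

## 5 Forcing a Poor Interpolating Predictor

**Overview and Intuition: How can we rule out every accurate short program?**

A pigeonhole argument, credited in [MS23] to Razborov, produces two instances on which all short programs agree. This forces MDL to be long, but not to be inaccurate. We apply the pigeonhole principle only to the *accurate* short programs. The result is a region, which we call a trap, on which each of them is constant. Two differently labeled examples from the trap eliminate them all.

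If the accurate programs are far fewer than the mediocre input coordinates, many coordinates survive the trap, and one of them fits the whole sample. The shortest interpolator is then short, so it must be inaccurate. The main work is to make the accurate programs rare enough, although the language has more short programs than there are coordinates.

**Formal Results.** We say that coordinate $i$ *fits* an example $(x,y)$ if $x[i]=y$.

**Lemma 5.1.** *For every finite set $G$ of programs there is a measurable set $A$, with $\mu(A)\ge3^{-|G|}$, on which every member of $G$ is constant. Write $\mu_G=\mu(\cdot\mid A)$.*

*Let $I$ be a finite set of coordinates. Draw a fixed number, at most $t$, of independent instances from $\mu_G$, and give them labels fixed in advance. Then at least $|I|2^{-t-1}$ coordinates in $I$ fit all these examples, except with probability at most $3^{t|G|}\exp(-|I|2^{-t}/8)$.*

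*Proof.* The outputs of $G$, each in $\{0,1,\bot\}$, partition the instance space into at most $3^{|G|}$ Borel sets. Let $A$ be one of largest measure.

If the instances were drawn from $\mu$, the number of fitting coordinates would be binomial with mean at least $|I|2^{-t}$. Chernoff's inequality would bound the failure probability by $\exp(-|I|2^{-t}/8)$. Passing to $\mu_G$ multiplies any probability by at most $3^{t|G|}$. ∎

**Corollary 5.2.** *Let $\gamma=(\log m)/m$ and suppose $|I|\ge m^3(|G|+1)$. Suppose that the source has a mixture component of weight $\gamma$ in which $X\sim\mu_G$, and $Y$ is independent of $X$ and takes each value with probability bounded away from zero. Then with probability $1-o(1)$, the examples from this component are fitted by no program in $G$, and by at least $|I|/(2m^2)$ coordinates in $I$.*

*Proof.* With probability $1-o(1)$, the component contributes at most $t=2\log m$ examples, and both labels occur among them. No program in $G$ then fits them. Condition on their number and labels, and apply Lemma 5.1. For large $m$ its failure probability is at most $\exp(-|I|/(16m^2))\le e^{-m/16}$. ∎

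The next lemma controls the prefix length in all three constructions.

**Lemma 5.3.** *Suppose that the instances of $S$ are independent and that equal instances have equal labels. Suppose that in each pair of instances, either one has density at most $2^B$ with respect to $\mu$, or both are fixed points that are equal or differ within their first $B$ bits. Then $\mathbb E\,b(S)\le B+2\log m+3$.*

*Proof.* For $b\ge B$, a union bound over pairs gives $\Pr[b(S)>b]\le m^22^{B-b}$. Sum this over $b\ge\lceil B+2\log m\rceil$, and bound the earlier tail probabilities by one. ∎

Both parts of Theorem 2.4 use a number $0<\beta'<\beta$ and $B=\lceil2^{\beta'm}\rceil$. By (U), there is an integer $c\ge1$ such that, for all large $m$, each of the first $2B$ coordinates is computed by a program in

$$\Pi=\{p:\ |p|\le\log B+c\log m\}.$$

Kraft's inequality gives $|\Pi|\le Bm^c$. If one of these coordinates fits $S$, then $\mathsf{MDL}(S)\in\Pi$.

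**Agnostic Lower Bound and Proof of Theorem 2.4(a).** Choose $0<\eta<q<1$ and $\beta'$ with $\log\frac1{1-q}<\beta'<\beta$. Let $\nu$ be the law of a sequence of independent bits, of which the first $B$ are $\mathrm{Ber}(q)$ and the rest are uniform. Call $p\in\Pi$ *accurate* if $\nu\{x:p(x)\ne0\}\le q-\eta$.

*Making accurate programs rare.* We use a few instances labeled $1$, which an accurate program is less likely to fit than a coordinate is. Draw $z_1,\dots,z_n$ independently from $\nu$, where

$$n=\Big\lceil\frac{(c+4)\log m}{\log(q/(q-\eta))}\Big\rceil=O(\log m).$$

Let $G$ be the set of accurate programs that output $1$ on every $z_j$. Let $I$ be the set of coordinates $i\le B$ with $z_j[i]=1$ for every $j$. Then

$$\mathbb E|G|\le Bm^c(q-\eta)^n\le Bq^nm^{-4},\qquad|I|\sim\mathrm{Bin}(B,q^n),$$

and $Bq^n\ge2^{\beta'm}/\mathrm{poly}(m)$. By the Markov and Chernoff inequalities, with probability $1-o(1)$ we have $|I|\ge Bq^n/2\ge m^3(|G|+1)$. The $z_j$ also have distinct $B$-bit prefixes with probability $1-o(1)$. Fix $z_1,\dots,z_n$ with these properties.

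*The source.* Give weight $\gamma$ to each example $(z_j,1)$. Give weight $\gamma$ to a trap, in which $X\sim\mu_G$ and $Y$ is an independent fair bit. Give the remaining weight to the main component, in which $X\sim\nu$ and $Y=0$.

The only atoms are the $z_j$, and their labels are deterministic. So the source satisfies our standing assumption, and $\kappa_m\le n$. The constant predictor $0$ has error at most $(n+1)\gamma=O(\log^2m/m)$. Both $\nu$ and $\mu_G$ have density at most $2^B$. Lemma 5.3, applied conditionally on the component of each example, gives $\mathbb E\,b(S)\le2^{\beta m}$ for large $m$.

*The behavior of MDL.* Every $z_j$ appears in $S$, except with probability at most $ne^{-\gamma m}=o(1)$. Accurate programs outside $G$ fail on some $z_j$, and by Corollary 5.2 those in $G$ fail on the trap. Thus with probability $1-o(1)$, no accurate program interpolates.

By the same corollary, with probability $1-o(1)$ at least $Bq^n/(4m^2)$ coordinates fit all examples outside the main component. Conditionally, each of them fits the main examples with probability at least $(1-q)^m$, independently of the others. Since $Bq^n(1-q)^m/(4m^2)\to\infty$, some coordinate fits $S$ with probability $1-o(1)$.

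On these events, $\mathsf{MDL}(S)$ belongs to $\Pi$ and is not accurate. Its error is at least $(1-(n+1)\gamma)(q-\eta)$. Choosing $q$ close to $1-2^{-\beta}$ and $\eta$ small completes the proof. ∎

**Random Label Noise and Proof of Theorem 2.4(b).** Atoms are now unavailable, so we make accurate programs rare in another way. We hide the informative coordinates in a sparse random set, with random signs. A single coordinate is informative with probability $\theta$. We show that any fixed program does noticeably better than an informative coordinate with probability only $O(\theta^2)$.

Choose $q\in(\alpha,1/2)$ and $\beta'$ with $H(\alpha,q)<\beta'<\beta$, and choose $0<\eta<q/2$. Put

$$\rho=1-2q,\qquad\theta=m^{-c-4},\qquad J=\theta^{-2}.$$

For large $m$ we have $J\le B$. Write $u_j=(-1)^{x[j]}$ for $j\le J$, and $v_i=(-1)^{x[J+i]}$ for $i\le B$.

For $j\le J$ and $s\in\{-1,0,1\}^B$, let $\nu_{j,s}$ be the distribution with density $\prod_{i\le B}(1+\rho s_iu_jv_i)$ with respect to $\mu$. Under $\nu_{j,s}$, the bits $x[J+i]\oplus x[j]$ with $s_i=1$ are independent $\mathrm{Ber}(q)$ variables.

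For a program $p$, put $f_p(x)=(-1)^{p(x)}$, with $f_p(x)=0$ if $p(x)=\bot$. Call $p$ *accurate* if $\mathbb E_{\nu_{j,s}}[f_pu_j]\ge\rho+3\eta$.

**Lemma 5.4.** *Choose $j\le J$ uniformly. Independently, let each $s_i$ be $1$ or $-1$ with probability $\theta/2$ each, and $0$ otherwise. Then any fixed program is accurate with probability at most $3\theta^2/\eta^2$.*

*Proof.* For $U\subseteq\{1,\dots,B\}$, write $s_U=\prod_{i\in U}s_i$ and $v_U=\prod_{i\in U}v_i$. Expanding the density gives

$$
\mathbb E_{\nu_{j,s}}[f_pu_j]=\sum_U\rho^{|U|}s_U\,a_{j,U},\qquad a_{j,U}=\mathbb E_\mu\big[f_p\,u_j^{|U|+1}v_U\big].
$$

By Bessel's inequality, $\sum_Ua_{j,U}^2\le1$ for each $j$, and $\sum_ja_{j,\emptyset}^2\le1$. We split the sum into three parts.

The term $U=\emptyset$ has second moment at most $1/J=\theta^2$. So it is at least $\eta$ with probability at most $\theta^2/\eta^2$.

The variables $s_U$ are orthogonal, with $\mathbb Es_U^2=\theta^{|U|}$. Hence the sum over $|U|\ge2$ also has second moment at most $\theta^2$, and is at least $\eta$ with probability at most $\theta^2/\eta^2$.

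For the remaining part, fix $j$ and write $a_i=a_{j,\{i\}}$. This part is $\rho\Lambda$, where $\Lambda=\sum_ia_is_i$. We have

$$\Lambda^2\le1+\Xi,\qquad\Xi=2\sum_{i<i'}a_ia_{i'}s_is_{i'},\qquad\mathbb E\,\Xi^2\le2\theta^2.$$

If $\rho\Lambda\ge\rho+\eta$, then $\Lambda\ge1+\eta$, and so $\Xi\ge2\eta$. This has probability at most $\theta^2/(2\eta^2)$.

If the program is accurate, at least one of these three events occurs. ∎

Let $G$ be the set of accurate programs in $\Pi$, and let $I=\{J+i:s_i=1\}$. Then

$$\mathbb E|G|\le3B\theta m^{-4}/\eta^2,\qquad|I|\sim\mathrm{Bin}(B,\theta/2).$$

For large $m$ we can therefore fix $j$ and $s$ with $|I|\ge B\theta/4\ge m^3(|G|+1)$.

Let $h$ be a program of length $O(\log m)$ computing $x[j]$. It belongs to $\Pi$ and has correlation $1\ge\rho+3\eta$, so $h\in G$. Define the source by

$$X\sim(1-\gamma)\nu_{j,s}+\gamma\mu_G,\qquad Y=h(X)\oplus\mathrm{Ber}(\alpha).$$

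Both components have density at most $2^B$, so Lemma 5.3 gives $\mathbb E\,b(S)\le2^{\beta m}$ for large $m$.

Since $h$ is constant on the trap, Corollary 5.2 applies. With probability $1-o(1)$, no program in $G$ interpolates, and at least $B\theta/(8m^2)$ coordinates in $I$ fit the trap examples.

Condition on the component of each example, on all noise bits, and on the trap instances. Each surviving coordinate independently fits the remaining examples with probability at least $2^{-mH(\hat\alpha,q)}$, where $\hat\alpha=L_S(h)$. Since $\hat\alpha\to\alpha$ in probability and $H(\alpha,q)<\beta'$, some coordinate fits $S$ with probability $1-o(1)$.

On these events $p=\mathsf{MDL}(S)$ lies in $\Pi\setminus G$. We have $\mathbf 1\{p(X)=Y\}\le\frac12\big(1+f_p(X)(-1)^Y\big)$. So the error of $p$ on the main component is at least

$$
\frac{1-(1-2\alpha)(\rho+3\eta)}2\ge\alpha+(1-2\alpha)q-\frac{3\eta}2 .
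$$

That component has weight $1-o(1)$. Choosing $q$ close to $q(\alpha,\beta)$ and $\eta$ small completes the proof. ∎

**A Single Source and Proof of Theorem 2.5.** We use one trap for each of a sparse sequence of sample sizes. The reference program must now be the same at all of them. To allow this, we first reduce the ratio of short programs to coordinates from $m^c$ to a constant.

*Counting programs.* For a program $p$, let $\iota(p)$ be the integer with binary expansion $1p$. By (U), there is an integer $c\ge1$ such that, for every $p$, coordinate $\iota(p)$ is computed by a program of length at most $|p|+c$. Let $N(\ell)$ be the number of programs of length at most $\ell$. Since $N(\ell)\to\infty$ and $N(\ell)\le2^\ell$, infinitely many $\ell$ satisfy

$$N(\ell+c)\le2^{c+1}N(\ell). \tag{5.1}$$

We may assume $\varepsilon<1/2$. Put $\eta=\varepsilon/2$, and choose $a\ge1$ with $2e^{-\alpha a}\le\eta$. Set $t=\lceil a/\eta\rceil$ and $\sigma=2^{-t}/(32t)$.

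Let $G(\ell,j)$ be the set of programs $p$ of length at most $\ell+c$ with $\mathbb E_\mu[f_p(x)(-1)^{x[j]}]\ge\eta$. By Bessel's inequality, each program belongs to $G(\ell,j)$ for at most $\eta^{-2}$ values of $j$. Whenever (5.1) holds, some $j\le\lceil2^{c+1}/(\eta^2\sigma)\rceil$ therefore has

$$|G(\ell,j)|\le\sigma N(\ell). \tag{5.2}$$

Fix a $j$ for which (5.2) holds for infinitely many $\ell$, and let $h$ compute $x[j]$.

*The source.* Choose $\ell_1<\ell_2<\cdots$ satisfying (5.2), and write

$$N_k=N(\ell_k),\qquad G_k=G(\ell_k,j),\qquad m_k=\lfloor\tfrac12\log N_k\rfloor.$$

We make the choice so that $\ell_1\ge|h|$, $m_1\ge2a/\eta$, and $m_{k+1}\ge N_k$. Then $h\in G_k$ for every $k$, and $m_{k+1}\ge4^{m_k}$.

Draw $X$ from $\mu_{G_k}$ with probability $a/m_k$, for each $k\ge1$, and from $\mu$ with the remaining probability, which is at least $1-\eta$. Let $Y=h(X)\oplus\mathrm{Ber}(\alpha)$.

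*The error at $m=m_k$.* Trap $k$ contributes more than $t$ examples with probability at most $\eta$. It fails to contribute both labels with probability at most $2e^{-\alpha a}\le\eta$. Some later trap contributes an example with probability at most $2am_k/m_{k+1}=o(1)$. Condition on components and noise bits for which none of these events occurs. Then no program in $G_k$ interpolates.

Let $I=\{\iota(p):|p|\le\ell_k\}\setminus\{j\}$, so that $|I|\ge N_k/2$. By Lemma 5.1, at least $N_k2^{-t-2}$ coordinates in $I$ fit the examples from trap $k$, except with probability at most

$$\exp\big(t\sigma N_k\ln3-N_k2^{-t}/16\big)=\exp\big(-(2-\ln3)N_k2^{-t}/32\big)=o(1).$$

For $k\ge2$, each other instance has density at most $3^{N_{k-1}}\le3^m$. If these instances were uniform, each surviving coordinate would fit them with probability at least $2^{-m}$, independently. Since $N_k\ge4^m$, the actual probability that none fits is at most $3^{m^2}\exp(-2^{m-t-2})=o(1)$.

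Thus with probability at least $1-2\eta-o(1)$, the program $\mathsf{MDL}(S)$ has length at most $\ell_k+c$ and is not in $G_k$. Its error on the uniform component is then at least $(1-\eta)/2$. Hence

$$\liminf_k\ \mathbb E_{S\sim\mathcal D^{m_k}}L(\mathsf{MDL}(S))\ge\tfrac12(1-2\eta)(1-\eta)^2\ge\tfrac12-\varepsilon.$$

*The prefix length at every $m$.* Give the uniform component index $0$, and put $N_0=1$. Let $k^*$ be the second largest component index in the sample, counted with multiplicity. Given the components, every pair of instances contains one with density at most $2^{2N_{k^*}}$. Lemma 5.3 and Jensen's inequality give

$$\log\bar b(m)\le\mathbb E\log N_{k^*}+O(\log m).$$

For $k\ge1$ we have $\log N_k\le4m_k$. The event $k^*=k$ requires two examples from components of total weight at most $2a/m_k$. Since $m_{k+1}\ge2m_k$,

$$\mathbb E\log N_{k^*}\le4\sum_km_k\min\{1,(2am/m_k)^2\}\le32am.\qquad∎$$

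## 6 Tightness and Discussion

The prefix length affects the guarantees for MDL through a threshold at $\log b=mH(\alpha)$. Below it, the bits that a program must spend on the noise also suffice to tell the instances apart. Above it, a source can force the program to be longer, and can arrange that all the extra length turns into test error. The lower bounds use only prefix-freeness and the cost of naming a coordinate. No choice of universal language or tie-breaking rule avoids them.

**What Is and Is Not Matched.** In the agnostic case our bounds match for every $\beta\ge H(\alpha)$. For $\beta\le1$, atoms are not needed for this: $\ell_{\mathsf{samp}}(\alpha',\beta)\to1-2^{-\beta}$ as $\alpha'\to0$, so Theorem 2.4(b) supplies non-atomic examples. Below the threshold, our bound is the curve $1-2^{-H(\alpha)}$ that [MS23] obtained for $\beta=0$. Its tightness there is a separate question, which we do not study. Under random label noise our bounds match for all $\beta\le1$. For $\beta>1$ they show that the worst case is at least $1/2$, but do not determine it.

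**Heavy Atoms.** Theorem 2.1 holds for all sources, but its slack $\Delta_m$ vanishes only when $\kappa_m=o(m)$. A source with order $m$ heavy atoms can plant a large fixed configuration in the sample, and for fixed configurations the costs add, as seen at the end of Section 3. We leave the exact trade-off in that regime open.

**Summary.** Shortest-program interpolation is not tempered on every distribution, even under random label noise around a computable predictor. It does keep the guarantees of [MS23] when the instances need exponentially many bits to be told apart, up to an exponent equal to the entropy of the noise, and that exponent is the largest possible.

## A Two Inequalities

The first inequality is standard [McA03] and is also used in [MS23].

**Lemma A.1.** *If $a,t\in[0,1]$ and $\mathrm{KL}(a\|t)\le r$, then $|a-t|\le2r+\sqrt{2ar}$.*

*Proof.* Let $d=|a-t|$, and assume $d>0$. Then

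$$r\ge(\ln2)\,\mathrm{KL}(a\|t)=\int_a^t\frac{s-a}{s(1-s)}\,ds\ge\frac{d^2}{2(a+d)}.$$

Solving the quadratic inequality gives $d\le r+\sqrt{r^2+2ar}\le2r+\sqrt{2ar}$. ∎

**Lemma A.2.** *Let $0<\alpha\le q\le1/2$. Suppose that $q_0,q_1\ge0$, $q_0+q_1\le1$, and $q_1^\alpha q_0^{1-\alpha}\ge q^\alpha(1-q)^{1-\alpha}$. Then*

$$1-\alpha q_1-(1-\alpha)q_0\le\alpha+(1-2\alpha)q.$$

*Proof.* The function $t^\alpha(1-t)^{1-\alpha}$ is strictly decreasing on $[\alpha,1]$, and $q_0\le1-q_1$. Hence $q_1\le q$. The weighted AM–GM inequality gives $\alpha q_1/q+(1-\alpha)q_0/(1-q)\ge1$. Rearranging and using $q\le1/2$,

$$(1-\alpha)\big(q_0-(1-q)\big)\ge\frac{1-q}{q}\,\alpha(q-q_1)\ge\alpha(q-q_1).$$

So $\alpha q_1+(1-\alpha)q_0\ge\alpha q+(1-\alpha)(1-q)$, which is the claim. ∎
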